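\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\mb{\bar m}
\def\cA{\mathcal{A}}
\def\cT{\mathcal{T}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}

\begin{document}
\title{A Counterexample to the Consistency of Adaptive Sequential Inference for Dirichlet Process Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single-pass algorithms for Dirichlet process mixtures can open a new class at any step, which suggests that early mistakes are eventually repaired. We show that this is false for the adaptive algorithm ASUGS, run with sampled labels and without pruning or merging. In dimension one, for every normal-Wishart prior and every value of the rate parameter, we construct a compactly supported density with two well-separated groups which, with positive probability, the algorithm keeps in one class forever. It opens infinitely many classes, yet its predictive distribution stays close to a single Gaussian and does not converge to the truth, even weakly. When the rate parameter is large, the density can be chosen so that this has probability close to one. The exact posterior, with any fixed concentration parameter, is weakly consistent on the same data. The failure is caused by narrow spikes of arbitrarily small total mass, which intercept new classes before they are large enough to matter. The density is unbounded and has infinite entropy; consistency for finite Gaussian mixtures is not decided here.
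\end{abstract}

\section{Introduction}
Dirichlet process mixture models (DPMM) let the number of clusters grow with the sample \cite{Antoniak}. Exact inference revisits every observation many times, so streaming applications rely on algorithms that label each observation once. Examples are the sequential updating and greedy search (SUGS) algorithm \cite{WangDunson}, its variational relatives \cite{Lin,Nott}, and the adaptive algorithm ASUGS of Tsiligkaridis and Forsythe \cite{TF}. ASUGS samples each label from its conditional distribution, as in sequential imputation \cite{Liu}, and re-estimates the concentration parameter from the current number of classes.

The basic statistical question is whether such an algorithm learns the distribution of the data. The authors of \cite{TF} argue that the predictive distribution converges to the true Gaussian mixture provided the clustering is correct, and they use this to support the assumptions of their bound on the number of classes. One might hope that no proviso is needed. The algorithm never stops opening classes, and a class placed where the fitted density is too low grows faster than the sample.

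Related results point the same way. The exact posterior is consistent for large families of densities \cite{GGR,Tokdar}, and so is Newton's single-pass recursion under suitable conditions \cite{TMG}. The posterior is inconsistent for the number of components \cite{MH}, but for finite location mixtures the superfluous clusters hold a vanishing fraction of the data \cite{Ascolani}. Local methods with finitely many components can stop at poor solutions \cite{Jin,WangEtAl}, although population EM with free weights converges globally for univariate mixtures with known variance \cite{BB}. With a full supply of components, limits of particle flows are globally optimal \cite{CB,YWR}, and suitably designed births give global convergence \cite{DGM}. We know of no published result that decides the consistency of ASUGS.

In this paper, we prove that ASUGS is not consistent for all densities. In dimension one, for any hyperparameters, there is a density with two well-separated groups on which, with positive probability, infinitely many classes are opened and none of them separates the groups. A small class moves toward the places where the fit is worst, and its variance shrinks as it does so. We use a pole of the density to make the variance shrink quickly, and we place a sequence of spikes beside the pole. A class that descends the pole is caught by the first unoccupied spike. That spike then stops attracting, and the next one takes its place. The construction uses a density of infinite entropy, which lies outside the finite mixture setting of \cite{TF}.

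Section \ref{sec:model} recalls the algorithm, and Section \ref{sec:main} states the theorem and gives the density. Section \ref{sec:growth} follows the new classes. Section \ref{sec:steady} treats the occupied spikes and completes the proof, and Section \ref{sec:concl} concludes. The appendices contain the proofs of the lemmas.

\section{Sequential Allocation under Unknown Mean \& Unknown Variance}\label{sec:model}
The observations $y_1,y_2,\dots$ are real and i.i.d.\ with density $p_T$ and law $P_T$. Under the normal-Wishart prior, the precision of a class has a Gamma distribution with shape $\delta_0$ and rate $S_0/2$. Given the precision, the mean is normal with center $\mu_0$ and $c_0$ times that precision. Here $\mu_0\in\RR$ and $c_0,\delta_0,S_0>0$.

For a class with $m$ members, put $\mb=m+c_0$ and define its \emph{state} $(\mu,\sigma)$ by
\[
\mb\mu=c_0\mu_0+\sum y_j,\qquad \mb\sigma^2=S_0+c_0(\mu_0-\mu)^2+\sum(y_j-\mu)^2,
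\]
with sums over the members. The \emph{distance} of the class from a point $x$ is $R=(\sigma^2+(\mu-x)^2)^{1/2}$. Its square is a running average:
\begin{equation}\label{eq:R}
\mb R^2=S_0+c_0(\mu_0-x)^2+\sum(y_j-x)^2.
\end{equation}
The conditional likelihood of the class is the Student density
\[
L(y)=\frac1\sigma f_m(\xi),\qquad \xi=\frac{y-\mu}{\sigma},\qquad f_m(\xi)\propto\Big(1+\frac{\xi^2}{\mb+1}\Big)^{-(m+2\delta_0+1)/2}.
\]
We write $m_h,L_h$ for class $h$, and $L_0$ for the density of an empty class.

ASUGS \cite[Algorithm 1]{TF} has a rate parameter $\lambda>0$ and starts with the label $\gamma_1=1$. If there are $k_n$ classes after $n$ observations, it sets
\[
\alpha_n=\frac{k_n}{\lambda+\log n}.
\]
It then draws $\gamma_{n+1}$ with weight $m_hL_h(y_{n+1})$ for each existing class $h$, and weight $\alpha_nL_0(y_{n+1})$ for a new class. Define the predictive distribution $\tilde L_n$ and two related functions by
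\[
\tilde L_n=\frac1n\sum_{h=1}^{k_n}m_hL_h,\qquad p_n=\tilde L_n+\frac{\alpha_n}{n}L_0,\qquad r_n=\frac{p_T}{p_n}.
\]
Given the past,
\begin{equation}\label{eq:law}
\PP(\gamma_{n+1}=h,\ y_{n+1}\in dy)=\frac{m_h}{n}L_h(y)r_n(y)\,dy,\qquad \PP(k_{n+1}>k_n)=\frac{\alpha_n}{n}\int L_0r_n.
\end{equation}
Throughout, $t=\log n$ is the \emph{log-time}. By (\ref{eq:law}), a class grows in log-time at the exponential rate $D=\int Lr_n$, which is a version of Lindsay's gradient function \cite{Lindsay}. Given the time at which its next member arrives, that member has density $Lr_n/D$.

\section{Inconsistency of the Predictive Distribution}\label{sec:main}
\begin{thm}\label{thm:main}
Consider ASUGS in dimension one, as defined above. Fix the prior and $\beta\in(0,1/10)$. For every $\lambda>0$ there are a compactly supported density $p_T$ and two intervals $I_0,I_1$, each of length $\beta$ times the distance between their centers, with
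\[
P_T(I_0)\ge\tfrac13-\beta,\qquad P_T(I_1)\ge\tfrac23-\beta,
\]
such that the following event has positive probability. The number of classes tends to infinity and, for all large $n$,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the first class contains at least $(1-\beta)n$ observations;
\item $\tilde L_n$ is within $\beta$ in $L^1$ of one fixed Gaussian density, and gives $I_0\cup I_1$ mass at most $3\beta$;
\item $k_n\le(\log n)^\beta$.
\end{enumerate}
If $\lambda$ is large enough, depending on the prior and $\beta$, then $p_T$ can be chosen so that this event has probability at least $1-\beta$.
\end{thm}

The usual posterior consistency theorems need a Kullback--Leibler condition that our density does not satisfy. We therefore check directly that the model is not at fault. Let $p_G$ be the Gaussian mixture with mixing distribution $G$.

\begin{prop}\label{prop:post}
Give $G$ a Dirichlet process prior with fixed concentration $\alpha>0$ and the base measure above. For every bounded sequence $(y_j)$ and every Lipschitz $g:\RR\to[0,1]$, the difference $\int gp_G-\frac1n\sum_{j\le n}g(y_j)$ tends to zero in posterior probability. In particular, the exact predictive distribution converges weakly to $P_T$ almost surely whenever $P_T$ has compact support.
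\end{prop}
\begin{proof}See Appendix F.\end{proof}

\subsection{Construction of the Density}
Fix a small $\eps\in(0,\beta)$, and put $a=1-\eps$ and $\theta=\eps/40$. The \emph{bulk} of the density is
\[
p_B(y)\propto 2^y\,\big(y(1-y)\big)^{-a},\qquad 0<y<1.
\]
The normalizing factor lies between two absolute multiples of $\eps$. As $\eps\to0$, $p_B$ converges weakly to the law with masses $1/3$ at $0$ and $2/3$ at $1$. Let $\phi_*$ be the Gaussian density with the mean and variance of $p_B$, and let $r_*=p_B/\phi_*$.

For a large integer $\kappa$ and $i\ge\kappa$, set
\[
\pi_i=\eps^i,\qquad x_i=\pi_i^{2/\eps},\qquad d_i=x_i^4,\qquad \Lambda_i=x_i^{-5},\qquad s_i=e^{-\Lambda_i}.
\]
The left and right \emph{spikes} of index $i$ are $T_i=[-x_i,-x_i+s_i]$ and $T_i'=[1+x_i-s_i,1+x_i]$. Define
\begin{equation}\label{eq:pT}
p_T=\Big(1-2\sum_{i\ge\kappa}\pi_i\Big)p_B+\sum_{i\ge\kappa}\frac{\pi_i}{s_i}\big(1_{T_i}+1_{T_i'}\big).
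\end{equation}
All arguments are written for the left side and apply equally to the right side.

The algorithm is affine equivariant. Feeding it $\mu_0+\eta(y_j-\frac12)$ is the same as feeding it $y_j$ with $(\mu_0,S_0)$ replaced by $(\frac12,S_0/\eta^2)$. The density in Theorem \ref{thm:main} is the image of (\ref{eq:pT}) under such a map, with $\eta$ small. We may thus work with (\ref{eq:pT}) and assume that $\mu_0=\frac12$, that $S_0\ge1$, and that $\sup L_0$ is a small enough absolute multiple of $\theta$. Then all states lie in a bounded set and satisfy $\sigma\ge\mb^{-1/2}$.

We choose $\eps$ first, then $\eta$, and $\kappa$ last, with $\lambda\le\kappa^{11}$. Constants $c,C>0$ may depend on $\eps$ and the rescaled prior, but not on $\kappa$, $\lambda$, the time, the class or the spike. Absolute constants depend on nothing. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\kappa\to\infty$.

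\subsection{Good Times}
Let $n_0=\lceil\exp(\kappa^{10})\rceil$, and let $\mathrm{disc}(n)$ be the supremum over intervals $I$ of $|\#\{j\le n:y_j\in I\}-nP_T(I)|$. We condition on the event
\[
E_0=\{k_{n_0}=1,\ \mathrm{disc}(n_0)\le n_0^{2/3}/2\}.
\]
An event is \emph{negligible} if its probability given $E_0$ is $o(1)$.

Let $A\ge20$ be a constant, to be fixed in Lemma \ref{lem:count}. For a class $h\ge2$ opened at log-time $t_h$, put $M_h=\lceil t_h^{1/(4A)}\rceil$. The class is \emph{captured} by $T_i$ at the first time that it has at least $M_h$ members and its distance from $-x_i$ is at most $d_i$. Until it is captured by some spike, it is \emph{free}. The spike $T_i$ is \emph{occupied} from the first time $n_i$ at which it captures a class. Its \emph{pull} is
\[
U_i(n)=\int_{T_i}r_n.
\]
A time $n\ge n_0$ is \emph{good} if the following conditions hold on both sides.
\begin{enumerate}[label=(G\arabic*),itemsep=1pt]
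\item $\mathrm{disc}(n)\le n^{2/3}$ and $k_n\le t^\theta$. If $t\ge(\kappa-1)^A$, then also $k_n\ge t^{3/A}$.
\item Every free class has at most $\sqrt n$ members.
\item The spikes have been occupied in order of index, and those with $i^A\le t$ are occupied.
\item Every class captured by $T_i$ is within distance $2d_i$ of $-x_i$. If $t\le10\Lambda_i$, it has received only points of $T_i$ since its capture.
\item $U_i(n)\le x_i^{9/2}$ whenever $n\ge4n_i$.
\end{enumerate}
Let $\tau>n_0$ be the first time that is not good. We will show that $\{\tau<\infty\}$ is negligible. All processes below are stopped at $\tau$.

Two consequences of these conditions are used repeatedly. First, at a good time the smallest unoccupied index $J=J(n)$ on a given side satisfies
\begin{equation}\label{eq:J}
t^{1/A}<J\le\kappa+k_n\le2t^{1/10}.
\end{equation}
Second, $t_h\ge\max(\kappa^{10},(h-1)^{1/\theta})$. Hence, if each class $h$ has an exceptional event of probability at most $C\exp(-M_h^c)$ given the past at its opening, the union of these events is negligible.

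\section{Growth Analysis of New Classes \& Their Capture}\label{sec:growth}
At good times, the fit on the bulk is essentially the single Gaussian $\phi_*$.

\begin{lem}\label{lem:land}
Suppose that (G1), (G2) and (G4) hold at time $n$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $m_1/n=1-o(1)$, and the state of class 1 is within $o(1)$ of the parameters of $\phi_*$.
\item On $(0,1)$, $r_n=r_*e^{u_n}(1+O(n^{-1/5}))$ with $\|u_n\|_{C^3[0,1]}=o(1)$. Also $\|r_n-r_*\|_1=o(1)$.
\item With absolute constants, $p_n\ge c$ on $[-1,2]$ and $p_n\le C$ on $[0,1]$. On each spike, the part of $p_n$ that does not come from classes captured by that spike is at most $C$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:count}
If $A$ is large enough, the event that (G1) fails at $\tau$ is negligible.
\end{lem}
\begin{proof}[Proof of Lemmas \ref{lem:land} and \ref{lem:count}]See Appendix A.\end{proof}

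A free class is too small to affect $r_n$. Its state follows an ascent flow whose only critical point is a saddle at $\phi_*$. It escapes from the saddle and becomes narrow near one of the poles.

\begin{lem}\label{lem:target}
There is a constant $\sigma_0\in(0,\eps/10)$ with the following property. Let
\[
\cT=\{(\mu,\sigma):\sigma<\sigma_0,\ \min(\mu,1-\mu)<\sigma/2\}.
\]
Outside a negligible event, every class $h\ge2$ that reaches size $\exp(M_h^2)$ by time $\tau$ has been in $\cT$ at some smaller size $m\ge M_h$.
\end{lem}
\begin{proof}See Appendix B.\end{proof}

Capture is permanent, and the pull of a spike collapses soon after it is occupied.

\begin{lem}\label{lem:capture}
Outside a negligible event, (G4) does not fail at $\tau$, and every spike satisfies
\begin{equation}\label{eq:transient}
\sum_{n_i\le n<\min(4n_i,\tau)}\frac{U_i(n)}{n}\le i^3d_i.
\end{equation}
\end{lem}
\begin{proof}See Appendix C.\end{proof}

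The next lemma is the heart of the construction. Near a pole, let $R$ be the distance of a free class from the first unoccupied spike. Then $\sqrt{\mb}\,R^2$ is a supermartingale, up to corrections of size $n^{o(1)}$. The class therefore cannot grow without approaching the spike.

\begin{lem}\label{lem:small}
Outside a negligible event, (G2) does not fail at $\tau$, and no spike is occupied out of order at $\tau$.
\end{lem}

\begin{lem}\label{lem:progress}
The event that $\tau<\infty$ and some spike with $i^A\le\log\tau$ is unoccupied at $\tau$ is negligible.
\end{lem}
\begin{proof}[Proof of Lemmas \ref{lem:small} and \ref{lem:progress}]See Appendix D.\end{proof}

\section{Steady State of the Occupied Spikes}\label{sec:steady}
An occupied spike may keep capturing classes, and these compete for its points indefinitely. We do not follow this competition. Instead we show that the current fit is always almost as good as the average of the past fits, an idea related to the free energy view of incremental EM \cite{NH}. Leaving part of a spike unexplained would cost about $\Lambda_i$ per point in log-likelihood, which this inequality does not allow.

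\begin{lem}\label{lem:cover}
The event that (G1)--(G4) hold at $\tau$ and (G5) fails at $\tau$ is negligible.
\end{lem}
\begin{proof}See Appendix E.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $I_0,I_1$ have length $\beta$ and centers $0$ and $1$. They have the required masses when $\eps$ is small and $\kappa$ is large. Lemmas \ref{lem:count} and \ref{lem:capture}--\ref{lem:cover} give $\PP(\tau=\infty\mid E_0)=1-o(1)$.

On $E_0\cap\{\tau=\infty\}$, condition (G1) gives (c) and $k_n\to\infty$. Lemma \ref{lem:land}(i) gives (a) and $\|\tilde L_n-\phi_*\|_1=o(1)$. The variance of $\phi_*$ is close to $2/9$, so $\phi_*\le1$ and (b) follows.

The discrepancy condition in $E_0$ has probability $1-o(1)$ by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality. Whatever the data, the first $n_0$ labels all equal $1$ with positive probability. Thus $\PP(E_0)>0$.

For large $\lambda$, take $\kappa=\lceil\lambda^{1/11}\rceil$. While there is one class, a second one opens at step $n+1$ with probability at most $C/(\lambda n\inf_{[-1,2]}L_1)$. The infimum is always at least $e^{-Cn}$. It is at least $c$ unless the state formed from $y_1,\dots,y_n$ has $\sigma<1/4$, an event of probability at most $Ce^{-cn}$. Hence
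\[
\PP(k_{n_0}>1)\le\frac{C\log n_0}{\lambda}+C\sum_{n\ge1}e^{-cn}\min\Big(1,\frac{e^{Cn}}\lambda\Big),
\]
which tends to zero as $\lambda\to\infty$.
\end{proof}

\subsection{Discussion}
On the event of Theorem \ref{thm:main}, the number of classes grows more slowly than $\log n$, the concentration parameter tends to zero, and the conditional likelihood of the main class is nearly Gaussian. So the stability properties studied in \cite{TF} can all hold while the fit is wrong. The growth theorem of \cite{TF} is not contradicted.

The example has limits. It is one-dimensional, and the density depends on the prior and on $\lambda$. The proof uses the slow growth of $k_n$ under the adaptive rule, so it does not cover a fixed concentration parameter. It does not cover the optional pruning and merging steps. Finally, $\int p_T\log p_T=\infty$, because Lemma \ref{lem:cover} needs very narrow spikes. We do not know whether ASUGS is consistent for every continuous density, or even for every finite Gaussian mixture.

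\section{Conclusion}\label{sec:concl}
An unending supply of new classes does not make single-pass inference consistent. For every normal-Wishart prior on the line, there is a compactly supported density that the exact posterior learns in the weak topology, and on which ASUGS with positive probability merges two well-separated groups forever. Any consistency theorem for ASUGS must restrict the fine structure of the density.

\appendix
\section{Appendix A}
We use the following elementary properties of the Student density for large $m$, where $\phi$ is the standard normal density:
\begin{equation}\label{eq:student}
ce^{-\xi^2}\le f_m(\xi)\le \frac{Ce^{-c\min(\xi^2,m)}}{(1+|\xi|)^{20}},\qquad |f_m(\xi)-\phi(\xi)|\le\frac{C}{m(1+|\xi|)^{10}}.
\end{equation}
Also $|f_m^{(j)}|\le C(1+|\xi|)^jf_m$ for $j\le3$, $f_m(1)\ge f_m(0)/2$, and $\xi^4f_m(\xi)$ decreases for $\xi\ge3$. In particular,
\begin{equation}\label{eq:Lbound}
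L(y)(1+\xi^2)\le\frac{C}{\sigma+|y-\mu|}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:land}]
Consider a class captured by $T_i$. Since $\sigma\le2d_i$, it has $\mb\ge x_i^{-8}/4$. The rest of the support of $p_T$ is at least $x_i/2$ away from $-x_i$. By (\ref{eq:R}), at most $16x_i^6\mb$ members lie outside $T_i$. At most $\mb/4$ members are farther than $2\sigma$ from $\mu$. Therefore
\begin{equation}\label{eq:half}
\text{at least half of the members lie in }T_i\cap[\mu-2\sigma,\mu+2\sigma].
\end{equation}
If $|y+x_i|\ge x_i/2$, then $|\xi|\ge x_i/(4\sigma)\ge x_i^{-3}/8$ and $\sigma^{-1}\le C\xi^2$. So (\ref{eq:student}) gives
\begin{equation}\label{eq:tail}
|L^{(j)}(y)|\le\exp(-cx_i^{-6}),\qquad 0\le j\le3,\quad |y+x_i|\ge x_i/2.
\end{equation}

By (G1), the spikes contain $o(n)$ observations. By (\ref{eq:half}) and (G2), only $o(n)$ observations lie outside class 1. With (G1), this proves (i), and it shows that $(m_1/n)L_1=\phi_*+o(1)$ in $C^3[-1,2]$. A free class has $mL\le Cm^{3/2}\le Cn^{3/4}$. The free classes and the term $\alpha_nL_0/n$ thus add $O(n^{-1/5})$ to $p_n$. Together with (\ref{eq:tail}), this proves (ii) and (iii).
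\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
The discrepancy bound follows from the DKW inequality for $y_{n_0+1},\dots,y_n$ and a union bound over $n$. By Lemma \ref{lem:land}, $\int r_n$ is at most an absolute constant. Our choice of scale therefore gives $c_1\le\int L_0r_n\le\theta/4$, where $c_1>0$ does not depend on $A$.

By (\ref{eq:law}), both $k_nt^{-\theta/2}$ and $(\lambda+t)^{c_1/4}/k_n$ are supermartingales. By the maximal inequality, outside a negligible event,
\[
\kappa^{-1}\big(t/(2\kappa^{11})\big)^{c_1/4}\le k_n\le t^\theta\qquad(n_0\le n\le\tau).
\]
If $t\ge(\kappa-1)^A$, then $\kappa\le2t^{1/A}$. The left side then exceeds $t^{3/A}$, provided $A$ is large.
\end{proof}

We also need a form of the differential equation method \cite{Benaim}. A \emph{step} of a class is the arrival of one member, and expectations of functions of that member refer to the density $Lr_n/D$. A step changes the state to
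\begin{equation}\label{eq:update}
\mu'=\mu+\frac{\sigma\xi}{\mb+1},\qquad \sigma'^2=\sigma^2\,\frac{\mb}{\mb+1}\Big(1+\frac{\xi^2}{\mb+1}\Big).
\end{equation}
For a function $F(\mu,\sigma)$, define its drift by $\cA F=\sigma F_\mu\,\EE\xi+\frac\sigma2F_\sigma\,\EE(\xi^2-1)$.

\begin{lem}\label{lem:track}
Fix a class and a large integer $M$. Let a function $F$ and a region of states be determined by the past. Suppose that $D\ge c$ on the region. Suppose also that the first and second derivatives of $F$ along $\sigma\partial_\mu$ and $\sigma\partial_\sigma$ are bounded by $C$ along every step from the region with $|\xi|\le m^{1/20}$. Then the following holds with probability at least $1-C\exp(-M^{1/20})$. Over every run of consecutive steps that start in the region at sizes $m\ge M$, the increments of $F$ add up to
\[
\sum\frac{\cA F}{\mb+1}+O(M^{-1/5}).
\]
\end{lem}
\begin{proof}
We have $\int r_n\le C$ and $\sigma^{-1}\le C\sqrt m$. By (\ref{eq:student}), a step from the region satisfies
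\[
\EE\big[(1+\xi^2)1\{|\xi|>m^{1/20}\}\big]\le C\exp(-cm^{1/10}).
\]
So we may truncate at $|\xi|\le m^{1/20}$. By (\ref{eq:update}), the increment of $F$ is then
\[
\frac{\sigma F_\mu\,\xi+\frac\sigma2F_\sigma(\xi^2-1)}{\mb+1}+O(m^{-9/5}).
\]
The centered first terms are martingale differences bounded by $Cm^{-9/10}$. By Azuma's maximal inequality, their partial sums stay below $M^{-1/5}$ in absolute value, except with probability $2\exp(-cM^{2/5})$.
\end{proof}

\section{Appendix B}
We prove Lemma \ref{lem:target}. Fix a class, write $M=M_h$, and consider sizes $M\le m\le\exp(M^2)$. By (G3) and (G5), spikes with $i^A\le t-2$ have $U_i\le x_i^{9/2}$. All other spikes have index at least $M^4/2$, so
\begin{equation}\label{eq:deep}
\sum_{i^A>t-2}\big(U_i(n)+x_i\big)\le m^{-3}.
\end{equation}

\subsection{Narrow Classes}
Call a state \emph{narrow} if $\sigma<\sigma_0$ and it is not in $\cT$. For such a state, put
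\[
z=\min(\mu,1-\mu)/\sigma\ge\tfrac12,\qquad \ell=\log r_*,\qquad V=r_*(\mu)^{-2/a}/\sigma^2.
\]
Then $cz^2\le V\le Cz^2$ and $D\ge cr_*(\mu)\ge c$. We claim that, for small $\sigma_0$,
\begin{equation}\label{eq:V}
\cA\log V=-\frac2a\sigma\ell'(\mu)\,\EE\xi-\EE(\xi^2-1)\le-\frac cV+Cm^{-1/5}.
\end{equation}

On $T_i$ we have $L(1+\xi^2)\le C\sigma^{-1}|\xi|^{-3}\le Cz^{-2}/x_i$. With (\ref{eq:deep}), all spikes together contribute $o(1)z^{-2}+O(1/m)$ to the two moments. Replacing $f_m$ by $\phi$, and $r_n$ on the bulk by $r_*e^{u_n}$, costs $O(m^{-1/5})$. After these replacements there are two cases.

Suppose first that $z\ge Z$, for a large constant $Z$. We have $\sigma^j|\ell^{(j)}|\le Cz^{-j}$ on $|\xi|\le z/2$ for $1\le j\le3$, and the range $|\xi|>z/2$ contributes $O(z^{-3})$. Taylor expansion shows that the drift is
\[
-\sigma^2\big[(1+2/a)\,\ell'(\mu)^2+\ell''(\mu)\big]+O(z^{-3})+o(1)z^{-2}.
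\]
Since $\sigma^2\ell''(\mu)\ge az^{-2}$, the claim follows.

Suppose next that $1/2\le z\le Z$, say near the left pole. As $\sigma\to0$ and $\kappa\to\infty$, the law of $u=y/\sigma$ converges, with its first two moments, to the law proportional to $u^{\eps-1}\phi(u-z)$ on $u>0$. The convergence is uniform in $z$. Under this law put $f(z)=z-\EE u$. Integration by parts gives $\EE[u(u-z)]=\eps$, so
\[
\EE(\xi^2-1)=zf-a,\qquad f'=1-\mathrm{Var}(u)=a-zf+f^2.
\]
The limiting drift is $-\frac{2+z^2}{z}(f-\psi)$, where $\psi=az/(2+z^2)$. Now
\[
\psi'+z\psi=a\,\frac{2+z^2+z^4}{(2+z^2)^2}<a,
\]
so $e^{z^2/2}(f-\psi)$ is increasing. It is positive at $z=1/2$ for small $\eps$, because $f(1/2)\to1/2$ as $\eps\to0$ and $\psi(1/2)\le2/9$. The limiting drift is thus negative on $[1/2,Z]$. This proves (\ref{eq:V}).

If the class is narrow at size $M$, then $V\le CM$. Apply Lemma \ref{lem:track} to $\log V$. As long as the class stays narrow, we have $c\le V\le CM$, so it stops being narrow at a size with $\log m\le CM\log M$. It is then either in $\cT$ or in a fixed compact set of states with $\sigma\ge\sigma_0$.

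\subsection{The Limiting Flow}
Let $\chi(y)=(y,y^2)$ and $\zeta=(\mu,\mu^2+\sigma^2)$. A step adds $(\chi(y)-\zeta)/(\mb+1)$ to $\zeta$. Write $\phi_\zeta$ for the Gaussian density with moments $\zeta$, and put
\[
D_*(\zeta)=\int\phi_\zeta r_*,\qquad B(\zeta)=\int(\chi-\zeta)\phi_\zeta r_*=\mathrm{Cov}_{\phi_\zeta}(\chi)\,\nabla D_*(\zeta).
\]
Along the flow $\dot\zeta=B/D_*$, the function $D_*$ increases strictly except at critical points. The moment vector $\zeta_*$ of $\phi_*$ is a critical point, and $D_*(\zeta_*)=1$.

It is the only one. We use the variation diminishing property \cite{Karlin}: the Gaussian convolution of a nonzero bounded continuous function with $j$ sign changes has at most $j$ zeros, counted with multiplicity. (This property is applied to EM in \cite{BB}.) Since $r_*$ is convex on $(0,1)$, it is an $L^1$ limit of compactly supported $C^1$ functions that rise, fall, rise and fall. So $\partial_\mu D_*(\cdot,\sigma)$ has at most three sign changes for every $\sigma$, and hence at most three zeros with multiplicity. A critical point is a multiple zero of this function. If there is one at some $\sigma$, it is the only one at that $\sigma$, and at most one sign change remains. There is then no multiple zero at any larger $\sigma$.

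The flow satisfies (\ref{eq:V}) without the error term. Its excursions from $\{\sigma\ge\sigma_0\}$ into the narrow states therefore have bounded duration. Also $\log\sigma^2$ decreases at rate at most $1$. So a trajectory that never enters $\cT$ stays in a compact set and converges to $\zeta_*$.

On compact sets, the drift of $\zeta$ is $B/D_*+o(1)$ by Lemma \ref{lem:land}. Compactness, Lemma \ref{lem:track} and Gronwall's inequality now give two facts. Each takes a bounded increase of $\log m$ and fails with probability at most $C\exp(-M^c)$.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item From $\{\sigma\ge\sigma_0\}$, the class enters $\cT$ or any prescribed neighborhood of $\zeta_*$.
\item From a fixed compact subset of $\{\sigma\ge\sigma_0,\ D_*>1\}$, the class enters $\cT$.
\end{enumerate}

\subsection{Escape from the Saddle}
Noise drives stochastic approximations away from unstable points \cite{Pemantle}. Here we need a rate, and $r_n$ need not converge. We deal with this by measuring the state relative to class 1, which is driven by the same $r_n$.

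Make an affine change of $\chi$ and $\zeta$ so that $\zeta_*=0$, $\mathrm{Cov}_{\phi_*}(\chi)=I$ and $\mathrm{Cov}_{p_B}(\chi)=\mathrm{diag}(v_1,v_2)$ with $v_1\ge v_2$. The Jacobian of $B$ and the Hessian of $D_*$ at $0$ both equal $H=\mathrm{diag}(v_1-1,v_2-1)$. The two-point law with masses $1/3$ and $2/3$ has squared skewness $1/2$, and for it the corresponding covariance has rank one and trace $5/4$. So for small $\eps$ we have $v_1\ge1.24$ and $v_2\le0.01$.

Fix a small $\varrho>0$. Follow the class from its entry into $\{|\zeta|<\varrho/100\}$ until $|\zeta|\ge\varrho$. Let $\zeta^{(1)}$ be the state of class 1, and put
\[
\Delta=\zeta-\zeta^{(1)},\qquad W(\Delta)=\Delta_1^2-10\Delta_2^2,\qquad Y=mW(\Delta).
\]
Let $W(\cdot,\cdot)$ be the associated bilinear form. Define $B_n$ like $B$, with $r_n$ in place of $r_*$. Then $B_n=B+o(1)$ in $C^1$ near $0$. Adding the contributions of the two classes in (\ref{eq:law}) gives
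\begin{align*}
n\,\EE[Y_{n+1}-Y_n]&=DY+2mW\big(\Delta,B_n(\zeta)-B_n(\zeta^{(1)})\big)+\int W(\chi-\zeta)Lr_n+O(\varrho)+o(1)\\
&=m\big[W(\Delta)+2W(\Delta,H\Delta)\big]+v_1-10v_2+\big(O(\varrho)+o(1)\big)\big(1+m|\Delta|^2\big)\\
&\ge1.4\,m|\Delta|^2+1.
\end{align*}
The jumps of $Y$ are bounded, and $n\,\EE(Y_{n+1}-Y_n)^2\le C(1+m|\Delta|^2)$. Put $b(Y)=1.3Y_++0.1Y_-+0.9$. The drift above exceeds $b(Y)$ by at least $0.1(1+m|\Delta|^2)$. Hence $\exp(-c[Y_n-\sum_{j<n}b(Y_j)/j])$ is a supermartingale for small $c$. From any stopping time $n'$, with probability at least $1-e^{-c\sqrt M}$,
\begin{equation}\label{eq:Y}
Y_n\ge Y_{n'}-\sqrt M+\sum_{n'\le j<n}b(Y_j)/j\qquad\text{up to the exit.}
\end{equation}

Let $m'$ be the size at entry. Apply (\ref{eq:Y}) at entry and at the first times that $Y\ge-2^l\sqrt M$, for $0\le l\le\log_2m'$. Each of these levels is reached from the previous one in bounded log-time. Once $Y\ge-\sqrt M$, a further log-time $4\sqrt M$ brings the right side of (\ref{eq:Y}) above $\sqrt M$. From then on it grows at an exponential rate of at least $1.25$.

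On the other hand, $Y\le m$ and $D\le1.05$. By the maximal inequality, except with probability $e^{-\sqrt M}$, we have $m\le m'e^{\sqrt M+1.1u}$ at all elapsed log-times $u$ up to the exit. So the class exits at a size with $\log m\le C(\log m'+\sqrt M)$.

At the exit, (\ref{eq:Y}) applied from the entry time gives $W(\Delta)\ge-\varrho^2/200$. Also $|\Delta|=\varrho+o(1)$. Thus $\Delta_2^2\le\varrho^2/10$, and
\[
D_*(\zeta)-1\ge\tfrac12(0.24\cdot0.9-0.1)\varrho^2-C\varrho^3-o(1)\ge\varrho^2/20.
\]
Now (F2) applies. Altogether the class enters $\cT$ with $\log m\le CM\log M<M^2$, except with probability $C\exp(-M^c)$. \qed

\section{Appendix C}
\begin{proof}[Proof of Lemma \ref{lem:capture}]
By (\ref{eq:tail}), an observation outside $T_i$ joins a class captured by $T_i$ with probability at most $C\exp(-cx_i^{-6})$ at each time. The sum of these probabilities over $n\le\exp(10x_i^{-5})$ and $i\ge\kappa$ is $o(1)$. This proves the second part of (G4).

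Fix a class captured by $T_i$, and let $R\le2d_i$ be its distance from $-x_i$. If $\sigma\ge s_i$, then (\ref{eq:half}) shows that $|\xi|\le3$ on $T_i$, so
\begin{equation}\label{eq:intake}
\int_{T_i}Lr_n\ge cU_i(n)/R.
\end{equation}
Since $\int p_n\le2$, the Cauchy--Schwarz inequality gives $U_i\ge\pi_is_i/2$. Compare this with (\ref{eq:tail}). Whenever $\sigma\ge s_i$, the next member lies outside $T_i$ with probability at most $\exp(-cx_i^{-6})$. The condition $\sigma\ge s_i$ holds if $m\le d_i^{-5}$. It also holds if $R\ge d_i$, because $R\le3\sigma+s_i$ by (\ref{eq:half}).

A point of $T_i$ cannot push $R$ above $d_i$. So if $M_h<d_i^{-5}$, we have $R\le d_i$ from capture up to size $d_i^{-5}$, except with probability $\exp(-cx_i^{-6})\le\exp(-cM_h^{3/10})$. Beyond the size $m^*=\max(M_h,d_i^{-5})$, the increments of $R^2$ are at most $9/m$ in absolute value, and they have negative mean when $R\ge d_i$. By Azuma's inequality, $R$ ever exceeds $2d_i$ with probability at most $2\exp(-cd_i^4m^*)\le2\exp(-cM_h^{1/5})$. This proves the first part of (G4).

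For (\ref{eq:transient}), follow the class captured at time $n_i$, and let $m'$ be its size then. For good $n<4n_i$, condition (G3) gives $t\le i^A+2\le\Lambda_i$. Thus $\sigma\ge s_i$ and $ns_i^2\le1\le S_0$, and the class receives only points of $T_i$. By (\ref{eq:R}), $R\le Cd_i\sqrt{m'/m}$. By (\ref{eq:intake}), the class receives observation $n+1$ with probability at least $cmU_i(n)/(nR)$. Therefore
\[
\EE\sum_n\frac{U_i(n)}n\le C\,\EE\sum_{\text{steps}}\frac Rm\le Cd_i\,\EE\sum_{m\ge m'}\frac{\sqrt{m'}}{m^{3/2}}\le Cd_i.
\]
By Markov's inequality, (\ref{eq:transient}) fails with probability at most $Ci^{-3}$. The sum over $i\ge\kappa$ is $o(1)$.
\end{proof}

\section{Appendix D}
Let $J$ be the smallest unoccupied index on the left. In this appendix,
\[
v=y+x_J,\qquad z=(\mu+x_J)/\sigma,
\]
and $R$ is the distance of the class from $-x_J$. The occupied left spikes lie in $\{v<0\}$, and the rest of the support lies in $\{v\ge0\}$.

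\begin{lem}\label{lem:key}
At a good time, suppose that $m$ exceeds a large constant, $z\le1$ and $d_J\le R\le\eps$. Then
\begin{equation}\label{eq:key}
\int_{v\ge0}v^2Lr_n\le\frac{R^2}{100}\int_{v\ge0}Lr_n.
\end{equation}
If also $z\ge-1$, then $D\ge cR^{-a}$.
\end{lem}
\begin{proof}
All constants in this proof are absolute, and we regard $L$ as a function of $v$. Put
\[
w=R/100,\qquad P=\int_{0\le v\le w}r_n,\qquad Q=\int_{v>w}(w/v)^2r_n.
\]
We use Lemma \ref{lem:land}(iii). If $w\ge2x_J$, then $[0,w]$ contains all unoccupied left spikes and the part $y\le w/2$ of the bulk. Hence $P\ge cw^\eps$ and $Q\le C\eps w^\eps+Cw^2$. If $w<2x_J$, then $[0,w]$ still contains $T_J$, so $P\ge c\pi_J$. In this case the deeper spikes contribute at most $C\eps\pi_J$ to $Q$, and everything else at most $Cx_J^\eps=C\pi_J^2$. In both cases,
\[
Q\le C\eps P,\qquad P\ge cR^\eps.
\]

Since $z\le1$, we have $L(v)\ge L(v')/2$ for $0\le v\le v'$. Since $\xi^4f_m(\xi)$ decreases for $\xi\ge3$, we also have $v^4L(v)\le CR^4L(10R)$ for $v\ge10R$. Together these give $v^2L(v)\le CR^2L(w)(w/v)^2$ for all $v\ge w$. Thus
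\[
\int_{v>w}v^2Lr_n\le CR^2L(w)Q\le C\eps R^2\int_{0\le v\le w}Lr_n,
\]
and (\ref{eq:key}) follows for small $\eps$. If $|z|\le1$, then $L\ge c/R$ on $[0,w]$, so $D\ge cP/R$.
\end{proof}

With $u=v/\sigma$, a direct calculation gives
\begin{equation}\label{eq:z}
\cA z=(1+z^2)\Big(\EE u-\frac z2\Big)-\frac z2\,\EE u^2.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Fix a class and write $M=M_h$. It cannot be captured before its first visit to $\cT$ at a size $m\ge M$. By Lemma \ref{lem:target}, its size up to that visit is at most $\exp(M^2)\le\sqrt n$. Suppose that the visit is on the left. By (\ref{eq:deep}), $x_J=o(\sigma)$ at that time. So the class is not captured then by an unoccupied spike, and it has $z<3/4$ and $R\le\eps/4$. From now on, as long as it is free, its distance from each $-x_i$ exceeds $d_i$.

\emph{Step 1: the class keeps $z\le1$ and $R\le\eps$.} If $3/4\le z\le1$, then (\ref{eq:key}) gives $\EE u\le\sqrt2/10$. So $\cA z<0$ by (\ref{eq:z}), and $D\ge c$. By (\ref{eq:update}), any single step leads to
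\[
z'\le z_+(1+1/\mb)+\mb^{-1/2}.
\]
An increase of $J$ lowers $z$. Lemma \ref{lem:track} therefore rules out a passage from below $3/4$ to above $1$, except with probability $C\exp(-M^c)$.

If $\eps/2\le R\le\eps$, then $\EE v^2\le R^2/100+x_\kappa^2<R^2$. The increments of $R^2$ are at most $9/m$ in absolute value, and the changes of $J$ move $R$ by at most $x_\kappa$ in total. Azuma's inequality rules out a passage above $\eps$, except with probability $2e^{-cM}$.

The bound $z\le1$ prevents capture by a left spike of index greater than $J$. The bound $R\le\eps$ prevents capture by a right spike. So the order of occupation is respected.

\emph{Step 2: the class stays small.} Put $X=\sqrt{\mb}\,R^2$. By (\ref{eq:R}), a step with $J$ held fixed multiplies $X$ by
\[
\Big(1+\frac{v^2}{\mb R^2}\Big)\Big(1+\frac1\mb\Big)^{-1/2}\le1+\frac1\mb\Big(\frac{v^2}{R^2}-\frac13\Big).
\]
By (\ref{eq:key}), the region $v\ge0$ contributes negatively to the expected change. On an occupied spike $T_i$, we have $Lv^2/R^2\le2L(1+\xi^2)\le C/d_i$ by (\ref{eq:Lbound}). Hence
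\[
\EE X_{n+1}\le X_n\Big(1+\frac Cn\sum_{i<J}\frac{U_i(n)}{d_i}\Big).
\]
When $J$ increases by one, $R$ increases by at most $x_J\le Rx_J^{-3}$. So $X$ is multiplied by at most $x_J^{-7}$, and the product of all these factors is at most $e^{CJ^2}$. By the maximal inequality, except with probability $e^{-M}$,
\[
\log X_n\le M^2+M+CJ^2+C\sum_{i<J}\ \sum_{n_i\le j<n}\frac{U_i(j)}{jd_i}
\]
for as long as the class is free. By (\ref{eq:transient}) and (G5), the double sum is at most $J^4+t\sum_ix_i^{1/2}$. By (\ref{eq:J}), the whole bound is $o(1)t$. Finally $\mb\le X^2/d_J^4$, so $\log m=o(1)t$ and (G2) holds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:progress}]
Fix $i\ge\kappa$. Divide the log-time interval $[(i-1)^A+2,\,i^A]$ into $i$ equal parts. Each has length at least $i^{A-2}$. At good times in this interval, all spikes of smaller index satisfy the bound in (G5). We show that in each part, given the past, the probability that $T_i$ is occupied or $\tau$ occurs by the end of the part is at least $c$. The total failure probability is then at most $2\sum_{i\ge\kappa}e^{-ci}=o(1)$. Until one of these two events occurs, we have $J=i$.

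By (G1), classes open at a rate of at least $ck_n/(\lambda+t)\ge ci^{2-A}$ per unit of log-time. So one opens in the first half of the part with probability at least $c$. Fix a large constant $M_0$. For $m\le M_0$, the density $L$ lies between two positive constants on $[-1,2]$. By (\ref{eq:law}), with probability at least $c$, the first $M_0$ members of the new class arrive within one unit of log-time and all lie in $[0,1/M_0]$. The class then has $0\le z<3/4$ and $R\le\eps/4$.

While the class is free, it has $R\ge d_J$. For $m\ge M_h$ this holds by definition, and for smaller $m$ it follows from $\sigma\ge\mb^{-1/2}$ and (\ref{eq:J}). While $|z|\le1$, we have $\sigma+|y-\mu|\ge|v|\ge x_{i'}/2$ on each spike $T_{i'}$ with $i'<i$. Those spikes cannot capture the class. By (\ref{eq:Lbound}) and (G5), they contribute $o(1)$ to $\EE(1+\xi^2)$. Hence $\EE u\ge-o(1)$ and $\EE v^2\le R^2/50$.

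By (\ref{eq:z}), $\cA z>0$ on $[-1,-3/4]$. The argument of Step 1, started at size $M_0$ and applied to both signs of $z$, keeps $|z|\le1$ and $R\le\eps$ with probability at least $3/4$. In this region, concavity of $x\mapsto x^{a/2}$ and Lemma \ref{lem:key} give
\[
\EE\big[R_{n+1}^a-R_n^a\big]\le-cDR^a/n\le-c/n.
\]
So the expected log-time spent in the region before $T_i$ is occupied, or $\tau$ occurs, is at most $C$. Markov's inequality completes the proof.
\end{proof}

\section{Appendix E}
We prove Lemma \ref{lem:cover}. Let $n\le\tau$ be a time at which (G1)--(G4) hold, and write $k=k_n$. Call a spike of index $i$ \emph{young} if $t\le10\Lambda_i$, and \emph{old} otherwise.

\subsection{Young Spikes}
Let $Z_i(n)$ count the observations in $T_i$ that are not in classes captured by $T_i$. By Lemma \ref{lem:land}(iii), observation $j+1$ adds to this count with probability at most $CU_i(j)$. By (G1) and Azuma's inequality, outside a negligible event,
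\begin{equation}\label{eq:Z}
Z_i(n)\le\pi_in_i+C\sum_{n_i\le j<n}U_i(j)+2n^{2/3}
\end{equation}
for all such $n$ and all occupied spikes.

Let $T_i$ be young, with $n\ge4n_i$. By (\ref{eq:J}), $\pi_i\ge x_i\ge\exp(-Ct^{1/10})$. Using (\ref{eq:transient}) and (G5) at earlier times, we get $Z_i(n)\le n\pi_i/3$. So some class captured by $T_i$ has $m\ge n\pi_i/(2k)$.

This class had at most $\sqrt n+1$ members at capture, and it has received only points of $T_i$ since. By (\ref{eq:R}), $\sigma\le s_i+n^{-1/5}$. By (\ref{eq:half}) and (G1), $m/2\le4n\pi_i\sigma/s_i+n^{2/3}$, so $\sigma\ge s_i/(20k)$. Thus $|\xi|\le22k$ on $T_i$, and (\ref{eq:student}) gives
\begin{equation}\label{eq:young}
r_n\le e^{Ck^2}\big(1+n^{-1/5}/s_i\big)\quad\text{on }T_i.
\end{equation}
Since $s_i\le n^{-1/10}$ and $k\le t^\theta$, it follows that
\begin{equation}\label{eq:youngU}
U_i(n)\le n^{-1/20}\le x_i^{9/2}.
\end{equation}

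\subsection{Comparison with the Past Fits}
Let $\Omega_I$ be the union of $(0,1)$ and the spikes of index at most $I$. Define
\[
K_I(n)=\int_{\Omega_I}p_T\log r_n,\qquad \bar K_I(n)=\frac1n\sum_{n_0\le j<n}K_I(j).
\]
For $I\ge\kappa$, \emph{epoch} $I$ consists of the times with $10\Lambda_I<t\le10\Lambda_{I+1}$. We claim that, outside a negligible event, for all $I$ and all the times $n$ under consideration in epoch $I$,
\begin{equation}\label{eq:ascent}
K_I(n)\le\bar K_I(n)+t^{-2}.
\end{equation}

\emph{Two sets of indices.} Let $\cP=\{n_0<j\le n:y_j\in\Omega_I\}$. Let $\cQ$ index the members, at time $n$, of all classes that are not captured by young spikes. By (G2) and (G4), $|\cP\setminus\cQ|\le k(\sqrt n+1)$. Also $|\cQ\setminus\cP|$ is at most $n_0$ plus the sum of $Z_i(n)$ over the young spikes.

For young spikes with $i^A\le t/2$, we have $n_i\le2\sqrt n$, so (\ref{eq:Z}) and (\ref{eq:youngU}) give $Z_i(n)\le Cn^{19/20}$. By (G1), the remaining young spikes contain at most $Cn\eps^{(t/2)^{1/A}}+2n^{2/3}$ observations in total. Since $\log n_0=o(1)t$,
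\begin{equation}\label{eq:sym}
|\cP\triangle\cQ|\le nt^{-4}.
\end{equation}

\emph{A bound for each class.} Put $N_j=jp_j$. On $[-1,2]$ we have $0\le\log N_j\le2t$ for $n_0\le j\le n$. Let $a_j$ be the weight of the label that was drawn for $y_j$, with $a_1=L_0(y_1)$. That label had probability $q_j=a_j/N_{j-1}(y_j)$. Let $b_j=m_hL_h(y_j)$, where $h=\gamma_j$ and both factors are taken at time $n$.

Consider a class with $m$ members and marginal likelihood $\mathcal M$. The product of its $a_j$ telescopes and is at most $n(m-1)!\,\mathcal M$. By Jensen's inequality, the sum of $\log L(y_j)$ over its members is at least the posterior mean of their log-likelihood. That mean equals $\log\mathcal M$ plus the Kullback--Leibler divergence of the posterior from the prior, so it is at least $\log\mathcal M$. Since $(m-1)!\le e(m/e)^m$, summing over classes gives
\[
\sum_{j\in\cQ}\log\frac{b_j}{ea_j}\ge-2kt.
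\]
For $j>n_0$, the event $a_j<j^{-3}$ has probability at most $j^{-2}$, so we may exclude all these events. For $j\le n_0$ we have $a_j\ge e^{-Cj}$. Also $b_j\le Cn^{3/2}$. Removing the terms in $\cQ\setminus\cP$ and using (\ref{eq:sym}), we obtain
\begin{equation}\label{eq:lower}
\sum_{j\in\cP\cap\cQ}\log\frac{b_j}{ea_j}\ge-Cnt^{-3}.
\end{equation}

\emph{A bound for the labels.} Fix a deterministic list of at most $t^\theta$ sizes and states. Let $g_h=m_hL_h$ be its components, with $g_h=0$ beyond the end of the list, and let $g$ be the function $N_n$ that it determines. The product
\[
\prod_{j\in\cP}\Big(\frac{g_{\gamma_j}(y_j)}{g(y_j)q_j}+\frac1n\Big)
\]
has expectation at most $e$, because each factor has mean at most $1+1/n$ given the past and $y_j$. So its logarithm exceeds $\sqrt n$ with probability at most $e^{1-\sqrt n}$.

The actual states have $cn^{-1/2}\le\sigma\le C$. A deterministic family of $n^{Ct^\theta}$ lists therefore approximates every possible list, with error at most $1/n$ in each $\log g_h$ on $[-1,2]$. A union bound over this family and over $n$ lets us use the actual list at time $n$. Each factor is at least $1/n$, so we may remove those in $\cP\setminus\cQ$ to get
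\[
\sum_{j\in\cP\cap\cQ}\Big(\log\frac{b_j}{a_j}-\log\frac{N_n(y_j)}{N_{j-1}(y_j)}\Big)\le Cnt^{-3}.
\]
With (\ref{eq:lower}) and (\ref{eq:sym}), this gives
\[
\sum_{j\in\cP}\log\frac{N_n(y_j)}{eN_{j-1}(y_j)}\ge-Cnt^{-3}.
\]

\emph{Passing to integrals.} Apply Hoeffding's inequality to $1_{\Omega_I}\log g$, for the lists in the same family with $|\log g|\le3t$. Apply Azuma's inequality to $1_{\Omega_I}\log(eN_{j-1})$. Outside a negligible event, both sums can be replaced by integrals with error $O(n^{2/3}t)$. Hence
\[
\sum_{n_0\le j<n}\Big(K_I(j)-K_I(n)+P_T(\Omega_I)\log\frac n{ej}\Big)\ge-Cnt^{-3}.
\]
Here $\sum_{n_0\le j<n}\log(n/(ej))=O(n_0t)$ and $|K_I(n)|\le Ct$. This proves (\ref{eq:ascent}).

\subsection{Old Spikes}
By (\ref{eq:ascent}), within epoch $I$ we have $\bar K_I(n+1)\le\bar K_I(n)+1/(nt^2)$. These errors have a bounded sum.

At the first time $n$ of epoch $I$, the difference $\bar K_I(n)-\bar K_{I-1}(n)$ comes from the two spikes of index $I$. On these spikes, (\ref{eq:young}) gives $\log r_j\le C\Lambda_I^{2\theta}$ when $9\Lambda_I\le\log j\le10\Lambda_I$. The earlier times form a fraction at most $e^{-\Lambda_I}$ of the total, and they have $\log r_j\le\Lambda_I+C$. So the difference is at most
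\[
C\pi_I\Lambda_I^{2\theta}=C\pi_I^{1/2},
\]
which is summable in $I$. Finally, $\bar K_{\kappa-1}\le C$ by Lemma \ref{lem:land}(ii). It follows that $K_I(n)\le C$ throughout epoch $I$, uniformly in $I$.

Let $i\le I$ and $E=T_i\cap\{p_n\le s_i^{-1/2}\}$. On $E$ we have $\log r_n\ge\Lambda_i/3$. Elsewhere, $p_T\log r_n\ge-p_n$, and $\int p_n\le2$. Hence $P_T(E)\le C/\Lambda_i$. Since $p_n\ge c$,
\[
U_i(n)\le CP_T(E)+s_i^{1/2}\le Cx_i^5\le x_i^{9/2}.
\]
Together with (\ref{eq:youngU}), this proves (G5) at time $n$. \qed

\section{Appendix F}
\begin{proof}[Proof of Proposition \ref{prop:post}]
Write $\vartheta=(\mu,\sigma)$, let $\phi_\vartheta$ be the Gaussian density, and let $P_n$ be the empirical measure. Here $o_P(1)$ refers to posterior probability as $n\to\infty$. Fix $K>1$ and put $d\nu=\min(1/p_G,K)\,dP_n$.

Let $w\sim\mathrm{Beta}(1,\alpha)$, and draw $\vartheta$ from the base measure, both independently of $G$. Under the prior, $(1-w)G+w\delta_\vartheta$ has the same law as $G$ \cite{Sethuraman}. Therefore the posterior expectation of
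\[
\EE_{w,\vartheta}\prod_{j\le n}\Big(1-w+w\frac{\phi_\vartheta(y_j)}{p_G(y_j)}\Big)
\]
equals $1$. Fix $\vartheta_0$ and $\eta>0$, and suppose that $\int\phi_{\vartheta_0}d\nu>1+\eta$. The inequality $\log(1+x)\ge x-x^2$ for small $|x|$ shows that the product is then at least $e^{cn}$, for $\vartheta$ near $\vartheta_0$ and $w$ in a fixed interval of small positive numbers. So $\int\phi_{\vartheta_0}d\nu\le1+o_P(1)$.

The measures $\nu$ have bounded mass and a common compact support. A measure whose integrals against a dense set of Gaussians are at most $1$ is dominated by Lebesgue measure. By compactness, $\nu$ is thus weakly within $o_P(1)$ of the set of such measures. In particular, $\nu(\RR)\le C+o_P(1)$ with $C$ independent of $K$, so $P_n(p_G<1/K)\le C/K+o_P(1)$. Hence
\[
P_ng\le\int\Big(\int g\phi_\vartheta\,d\nu\Big)G(d\vartheta)+C/K+o_P(1).
\]

For $\sigma\ge\eta$, the functions $g\phi_\vartheta$ are uniformly bounded and equicontinuous. So the inner integral is at most $\int g\phi_\vartheta\,dy+o_P(1)$, uniformly in $\vartheta$.

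For $\sigma<\eta$, put $D(\vartheta)=P_n(\phi_\vartheta/p_G)$, so that $\int D\,dG=1$. The inner integral is at most
\[
\big(g(\mu)+C\sqrt\eta\big)D(\vartheta)+K\sup_{|y-\mu|>\sqrt\eta}\phi_\vartheta(y),
\]
and the last term tends to zero uniformly as $\eta\to0$. Let $F(\vartheta)=g(\mu)1\{\sigma<\eta\}$, and let $\vartheta_j$ be the latent parameter of $y_j$. Given $G$ and the data, the $\vartheta_j$ are independent, so $\frac1n\sum F(\vartheta_j)=\int FD\,dG+o_P(1)$. By conjugacy of the Dirichlet process, the same average equals $\int F\,dG+o_P(1)$. Also $g(\mu)\le\int g\phi_\vartheta\,dy+C\eta$.

Letting $\eta\to0$ and then $K\to\infty$, we obtain $P_ng\le\int gp_G+o_P(1)$. The same argument for $1-g$ gives the reverse inequality.
\end{proof}

\end{document}
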